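# Data adaptive covariate balancing is complete for causal effect estimation when the covariate distribution is unrestricted

Claude

*Autonomous unpublished manuscript*

## Abstract

Data adaptive balancing learns a partition of covariate space from treatments and outcomes, and then weights a second sample to balance that partition. We ask whether some other kind of estimator can succeed where every such method fails. We consider binary treatments, bounded outcomes, strict positivity, and models that restrict only the propensity score and the outcome regressions and allow these to be arbitrary constants. In this setting the answer is no, up to polynomial factors in sample size and running time.

Given black-box estimators of the average treatment effect that use $n$ observations each, we learn $\lceil1/\varepsilon\rceil$ strata whose expected residual confounding is at most twice the worst-case bias of the best estimator, plus $O(\varepsilon)$. The procedure knows neither the model nor which estimator is valid. For a fixed number of estimators and fixed accuracy it uses $O(n^{7/2})$ observations. If the bias bound also holds for nearly constant regressions, $O(n^2)$ observations suffice, and this order is optimal. Consequently, a single balancing algorithm solves in polynomial time every model of this kind that any algorithm solves in polynomial time. Assuming that sparse parity with noise is hard, the same is false for doubly robust estimators whose nuisance functions are trained separately on independent samples.

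## 1 Introduction

Comparisons between treated and untreated individuals in an observational study are distorted by confounding. Weighting methods address this by making the two groups comparable in their covariates, either through a propensity score (Rosenbaum and Rubin, 1983) or by minimizing a distance between weighted distributions (Kallus, 2020; Huling and Mak, 2024). With many covariates some structure is needed, since no estimator is uniformly consistent without it (Robins and Ritov, 1997).

Balancing methods differ in whether this structure is fixed in advance or learned. Shen et al. (2025) learn a kernel from a forest fitted to the outcome. De and Huling (2025) fit a forest to treatment and outcome jointly, so that its leaves reflect the confounding structure, and balance the resulting partition kernel on a held-out sample. Their theory concerns universal kernels, which eventually balance every continuous function. It does not say how much can be achieved by learning the partition.

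This leaves a basic question. An effect is a single number, and it can sometimes be estimated from far too little data to learn either regression (Zeng et al., 2024). Could there be models in which the effect is easy to estimate, but finding something to balance is infeasible? A related difficulty is that an analyst with several estimators cannot compare their errors on held-out data, because the effect is never observed.

We resolve both issues for models that leave the covariate distribution unrestricted and include randomized experiments with irrelevant covariates. Our construction has three properties: 1) it converts arbitrary estimators into a partition kernel, using only their numerical outputs; 2) it competes with the best of them without knowing which one is valid; and 3) its overhead is polynomial (Theorem 3.1). It yields one balancing algorithm that handles every computationally tractable model of this kind (Theorem 3.2). This is what we mean by *complete*. We also show that a quadratic increase in sample size is unavoidable (Theorem 3.3). Under a standard hardness assumption, doubly robust estimation with separately trained treatment and outcome models is not complete (Theorem 3.4).

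Existing methods for combining or optimally using causal learners start from candidate nuisance models (Han and Wang, 2013; Cui and Tchetgen Tchetgen, 2024; Gu, 2026). Kim et al. (2022) obtain valid adjustment from multicalibration with respect to a given class of propensity scores, and Clivio et al. (2026) study representations that preserve the adjusted effect. We start from no nuisance class. The closest converse in statistics is due to Klaassen (1987), who recovers the influence function from a locally asymptotically linear estimator. We assume only a bound on bias.

The construction draws on complexity theory. Turning a distinguisher into a predictor is the hybrid argument of Yao (1982), which Vadhan (2017) and Kothari and Livni (2018) use to derive learning from refutation. Updating a predictor until it is indistinguishable from the truth on its own level sets is multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork et al., 2021; Casacuberta et al., 2024). Closest in technique are Marcussen et al. (2025) and Dwork and Tankala (2025), who use such partitions to describe tests based on many samples. A direct combination of these ideas takes of order $n^2$ updates, each consuming at least $n$ observations. Our update needs only of order $n$ rounds, which gives the optimal total.

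## 2 Preliminaries

### 2.1 Assumptions and notation

Let $X\in\mathcal X$ be covariates with distribution $F$, let $A\in\{0,1\}$ be the treatment, and let $Y\in\{0,1\}$ be the outcome. Observations are independent and identically distributed. Write $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid A=a,X=x)$. We make the following assumptions.

1. **SUTVA:** $Y=Y(A)$.
2. **No unmeasured confounding:** $Y(a)$ is independent of $A$ given $X$, for $a=0,1$.
3. **Strict positivity:** $\eta\le\pi(x)\le1-\eta$ for a known rational $\eta\in(0,1/2]$.

The average treatment effect (ATE) is $\tau=E\{\mu_1(X)-\mu_0(X)\}$. An outcome in $[0,1]$ can be replaced by a Bernoulli draw with mean $Y$. This preserves $\pi$, $\mu_0$ and $\mu_1$, so our results cover bounded outcomes.

We treat $Z=(A,Y)$ as a joint response with four values. Let $\Theta$ be the set of distributions of $Z$ whose treatment probability lies in $[\eta,1-\eta]$. For $\theta\in\Theta$, let $\tau(\theta)$ be the mean of $Y$ among the treated minus its mean among the controls. Differentiating along a segment gives
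$$|\tau(\theta)-\tau(\theta')|\le\|\theta-\theta'\|_1/\eta. \tag{1}$$

A *mechanism* is a measurable map $g:\mathcal X\to\Theta$, or equivalently a triple $(\pi,\mu_0,\mu_1)$. Together with a covariate distribution $Q$, it defines a law $Q\otimes g$ with ATE $\tau(Q,g)=\int\tau(g(x))\,dQ(x)$. The true mechanism is $h$. A *model* is any set of mechanisms. It may link the treatment and outcome regressions in any way, but it places no restriction on the covariate distribution.

**Definition 2.1.** A mechanism $g$ is *$\delta$-flat* if there is a $\theta\in\Theta$ with $\|\sqrt{g(x)}-\sqrt\theta\|_2\le\delta$ for all $x$. A $0$-flat mechanism is *constant*.

A constant mechanism is a randomized experiment in which the covariates are irrelevant. An *estimator* is a possibly randomized function of $n$ observations with values in $[-1,1]$. For an estimator $T$, define
$$b_\delta(T)=\sup_{Q,g}\,\bigl|E_{Q\otimes g}T-\tau(Q,g)\bigr|.$$
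Here $Q$ ranges over the subpopulations $F(\cdot\mid X\in B)$, and $g$ is either $h$ or a $\delta$-flat mechanism. If a model contains $h$ and the constant mechanisms, then $b_0(T)$ is at most the worst-case bias of $T$ over that model. Moreover,
$$b_\delta(T)\le b_0(T)+2\delta\sqrt n+2\delta/\eta. \tag{2}$$

Throughout, $C$ denotes an absolute constant that may change between occurrences. All proofs are in the Supplementary Material.

### 2.2 An error decomposition for partition kernel weights

A stratification $S:\mathcal X\to\{0,\dots,J-1\}$ defines the kernel $I\{S(x)=S(x')\}$. Consider an independent sample of size $m$. Let $m_s$ be the number of units in stratum $s$, and let $\bar Y_{s,a}$ be their mean outcome in arm $a$, set to zero if there are none. The weighted estimator is
$$\hat\tau_S=\sum_s\frac{m_s}{m}(\bar Y_{s,1}-\bar Y_{s,0}).$$
When each occupied stratum contains both arms, its weights are the minimum-norm weights giving each arm zero maximum mean discrepancy from the full sample. They are therefore the weights of De and Huling (2025) for this kernel, in the limit of a vanishing penalty.

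Let $\theta_s$ be the distribution of $Z$ in stratum $s$, and let $\tau_s$ be the ATE in that stratum. We define the *residual confounding* as
$$\mathrm{RC}(S)=\sum_sP\{S(X)=s\}\,|\tau(\theta_s)-\tau_s|.$$
The absolute values prevent biases in different strata from cancelling. For fixed $S$,
$$E|\hat\tau_S-\tau|\le\mathrm{RC}(S)+3\sqrt{J/(\eta m)}. \tag{3}$$
Our aim is thus to learn a small number of strata with little residual confounding.

## 3 Methods

### 3.1 A partition kernel learned from black-box estimators

Let $T_1,\dots,T_K$ be estimators that use $n$ observations each, and fix rational numbers $0<\delta\le\varepsilon\le1$. We maintain a working mechanism $q$ and group covariate values into leaves on which $q$ is nearly constant. Within a leaf, we run each estimator on real responses and on responses simulated from $q$. If the two answers differ, the estimator has detected something that $q$ missed, and we use it to improve $q$. If they agree for a valid estimator, the leaf has the same effect as a nearly randomized experiment.

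We add four statistics to the library, namely the sample frequencies of the four values of $Z$. We divide $\Theta$ into cells according to the integer vector $c=(\lfloor2\sqrt{\theta(z)}/\delta\rfloor)_z$. In square-root coordinates each cell has diameter at most $\delta$. Since $\sqrt\theta$ lies on the unit sphere of $\mathbb R^4$, there are at most $M=\lceil C\delta^{-3}\rceil$ cells. Set
$$\ell=\log(2K+8),\qquad R=\lceil n/\varepsilon^2\rceil,\qquad L=\lceil Mn\ell/\varepsilon^2\rceil .$$

Start with $q_1(z\mid x)=1/4$. In round $r=1,\dots,R$, draw $L$ fresh observations and sort them into the leaves $B_c=\{x:q_r(x)\text{ lies in cell }c\}$. In every leaf that receives at least $4n$ observations, set aside the first $2n$ as a pool and perform the following steps.

1. **Compare.** Divide the other observations into as many batches of size $n$ as possible. On each batch, compute $T_k$ minus its value after all responses are redrawn from $q_r$. Let $\hat\Delta_k$ be the average over batches. Choose an index $k$ and a sign $\sigma$ that maximize $\sigma\hat\Delta_k$.

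2. **Mix.** Draw $u$ uniformly from $[0,1]$ and put $t=3u^2-2u^3$. Independently for each observation in the pool, keep its response with probability $t$ and otherwise redraw it from $q_r$.

3. **Extract.** Draw $n$ independent templates. A template consists of a random ordered list of $n-1$ distinct members of the pool, a random position for one further observation, and a random seed for $T_k$. Let $f(x,z)$ be the average output of $T_k$ when $(x,z)$ is inserted into the templates.

4. **Update.** For $x$ in the leaf, multiply $q_r(z\mid x)$ by $1+\varepsilon\sigma v(x,z)$, where
$$v(x,z)=u(1-u)\Bigl\{f(x,z)-\sum_{z'}q_r(z'\mid x)f(x,z')\Bigr\}.$$

The updated values are positive and sum to one. To obtain $q_{r+1}$, clip the treatment probability to $[\eta,1-\eta]$. Then round it and the two conditional outcome probabilities toward $1/2$, to multiples of $1/(8R)$.

Finally, select $r$ uniformly from $\{1,\dots,R\}$. For $x$ in the leaf $B_c$ of $q_r$, set
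$$S(x)=\lfloor\pi_c/\varepsilon\rfloor,\qquad \pi_c=(\delta/2)^2\bigl(c_{(1,0)}^2+c_{(1,1)}^2\bigr).$$
The working treatment probability on $B_c$ lies in $[\pi_c,\pi_c+2\delta]$. Thus $S$ is a subclassification on a learned score, although that score need not approximate the true propensity score.

### 3.2 Toy example of an estimator that does not adjust

Let $\mathcal X=\{1,\dots,D\}$ and $\eta=1/4$. For each sign function $b:\mathcal X\to\{-1,1\}$, let $h_b$ be the mechanism with
$$\pi(x)=\tfrac12+\tfrac14b(x),\qquad Y=\tfrac12+\tfrac12b(X).$$
Its ATE is zero, but the difference in means is $1/2$ when the two signs are equally likely. Consider the model consisting of all $h_b$ and all $\delta$-flat mechanisms.

Let $T$ return the difference in means if two units have equal covariates and unequal outcomes, and return zero otherwise. For small $\delta$ this estimator is accurate with of order $\sqrt D$ observations. At that sample size almost none of $b$ has been seen. Nevertheless, inserting $(x,z)$ into a template can create a conflicting pair when $x$ already occurs there. The function $f$ therefore carries information about $b$ at those points, and successive rounds accumulate it.

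### 3.3 An oracle inequality for the balancing weights

The following result places no restriction on the true mechanism beyond Assumptions 1–3, and none on how the estimators work.

**Theorem 3.1.** *The procedure of Section 3.1 uses at most $Cn^2\delta^{-3}\varepsilon^{-4}\log(2K)$ observations. It returns a stratification with at most $\lceil1/\varepsilon\rceil$ strata such that*
$$E\,\mathrm{RC}(S)\le2\min_{k\le K}b_\delta(T_k)+C\varepsilon/\eta .$$
*For $\delta=\varepsilon/\lceil\sqrt n\rceil$, it uses at most $Cn^{7/2}\varepsilon^{-7}\log(2K)$ observations, and the inequality holds with $b_0$ in place of $b_\delta$. Constructing and evaluating $S$ take a number of estimator calls and other operations polynomial in $n$, $K$ and $1/\delta$.*

Suppose that each $T_k$ is valid under its own model, and that each model contains the constant mechanisms. By Theorem 3.1 and (3), one weighting procedure is then valid under the union of these models. All but one of the estimators may be wrong at the true distribution, and they may agree with each other on the wrong answer. The required sample size grows only logarithmically in their number.

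### 3.4 Universality of data adaptive balancing

Since invalid estimators do little harm, the library can include all short programs. Let the covariates be binary vectors of length $p$, and fix $\eta$. We call a sequence of models indexed by $p$ *tractable* if some randomized algorithm, given $\alpha>0$, attains worst-case mean absolute error at most $\alpha$ with time and sample size polynomial in $p/\alpha$. Fix a standard enumeration of randomized Turing machines.

**Theorem 3.2.** *There is a single estimator $\hat\tau^*$, depending only on $\eta$, that learns $S$ from half of its $N$ observations, returns $\hat\tau_S$ on the other half, and runs in time polynomial in $N$ and $p$. It has the following property.*

*Suppose that machine $i$, given an integer tuning input $j$ and $n'$ observations, computes an estimator in at most $t$ steps. Suppose that this estimator has absolute bias at most $\alpha$ over a model containing the constant mechanisms. Then, for $N\ge C\max(i,j,n',t)^{13}$,*
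$$E|\hat\tau^*-\tau|\le2\alpha+C\eta^{-1}N^{-1/13}$$
*uniformly over that model. Consequently, for a sequence of models containing the constant mechanisms, the following are equivalent:*

- *The sequence is tractable.*
- *In time polynomial in $p/\alpha$, one can learn and evaluate a stratification with polynomially many strata and worst-case expected residual confounding at most $\alpha$.*
- *The estimator $\hat\tau^*$ attains worst-case mean absolute error at most $\alpha$ with sample size polynomial in $p/\alpha$.*

Kernel universality concerns the functions that a kernel can approximate, regardless of cost. Theorem 3.2 concerns the problems that a learned kernel can solve with feasible resources. It covers every tractable model of the stated kind, including those for which no algorithm has yet been found. The enumeration of programs follows Levin (1973). Levin's search verifies each candidate answer, which is impossible here, and Theorem 3.1 takes the place of that verification.

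### 3.5 The cost of learning a partition

The quadratic dependence on $n$ in Theorem 3.1 cannot be improved, even by a procedure that knows the model and has unlimited computing time.

**Theorem 3.3.** *Let $\eta=1/4$. For each $\alpha\in(0,1)$ there are $\delta,c>0$ such that, for all large $n$, some model containing every $\delta$-flat mechanism has both of the following properties.*

- *An estimator using $n$ observations has worst-case mean absolute error at most $\alpha$.*
- *Every procedure that uses at most $cn^2$ observations and returns at most $cn^2$ strata has $E\,\mathrm{RC}(S)\ge1/4$ at some distribution in the model.*

The same construction shows that completeness can fail if the constant mechanisms are removed from the model, or if the covariate distribution is fixed.

### 3.6 The role of joint modeling

Our procedure lets what it learns from one response guide its use of the other, as does the forest of De and Huling (2025). We now compare this with fitting the nuisance functions separately.

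A *separately trained* estimator uses three algorithms that run in time polynomial in $p$ on three independent samples. The first sample is from the law of $(X,A)$ and yields $\hat\pi$. The other two are from the laws of $(X,Y)$ given $A=0$ and $A=1$, and yield $\hat\mu_0$ and $\hat\mu_1$. The fitted functions can be evaluated in polynomial time, with $\hat\pi\in[\eta,1-\eta]$ and $\hat\mu_a\in[0,1]$. The estimator averages the doubly robust score
$$\hat\mu_1-\hat\mu_0+\frac{A(Y-\hat\mu_1)}{\hat\pi}-\frac{(1-A)(Y-\hat\mu_0)}{1-\hat\pi}$$
over a further independent sample of any size.

We use the following hardness assumption; see Feldman et al. (2009) and Valiant (2015) for the underlying problem. Write $\chi_U(x)=\prod_{j\in U}x_j$. A quantity is *negligible* if it is $o(p^{-a})$ for every $a$.

**Sparse parity assumption.** Let $U$ be a uniformly random subset of $\{1,\dots,p\}$ of size $\lceil\log_2p\rceil$. Given $U$, draw independent pairs $(x,\xi)$ with $x$ uniform on $\{-1,1\}^p$, $\xi\in\{-1,1\}$ and $E(\xi\mid x)=\frac45\chi_U(x)$. Every randomized polynomial-time algorithm has negligible advantage in distinguishing these pairs from pairs in which $\xi$ is an independent fair sign.

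**Theorem 3.4.** *Let $\eta=1/4$. There is a sequence of models on $\{-1,1\}^{2p}$, containing the constant mechanisms, with the following properties.*

- *A greedy tree that examines both treatment and outcome attains $E\,\mathrm{RC}(S)\le\alpha$ throughout the model, with time and sample size polynomial in $p/\alpha$.*
- *Under the sparse parity assumption, every separately trained estimator has worst-case absolute bias at least $1/(40p^2)$ for all large $p$.*

For example, accuracy $p^{-3}$ is attainable in polynomial time by a jointly grown tree. It is not attainable by a separately trained estimator with any polynomial budget.

## 4 Discussion

We have shown that learning a partition and balancing it loses at most a polynomial factor relative to any other approach to ATE estimation. This holds under strict positivity, for models that contain the constant mechanisms and leave the covariate distribution free. In these models, an efficient estimator can always be made to reveal something to balance. Together with Theorem 3.4, this supports the strategy of De and Huling (2025) of learning the partition from both responses.

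The results have several limits. The partitions are built from the library, so we make no claim that axis-aligned forests are complete. Models that restrict the covariate distribution, for example through conditional independence of instruments and precision variables, are not covered. Polynomial rates are preserved but their exponents are not, so the construction does not give root-$n$ inference. We have not evaluated it numerically. Finally, when validity is assumed only for exactly constant mechanisms, we place the optimal exponent of $n$ between $2$ and $7/2$ without determining it.

## Supplementary Material

### S.1 Proofs of (2) and (3)

Let $g$ be $\delta$-flat with center $\theta$. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between $Q\otimes g$ and $Q\otimes\theta$ is at most $\delta^2$. Between their $n$-fold products it is at most $n\delta^2$. The $L_1$ distance is at most twice the Hellinger distance, so the expectations of $T$ differ by at most $2\delta\sqrt n$. By (1), the two effects differ by at most $2\delta/\eta$. This proves (2).

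For (3), put $p_s=P\{S(X)=s\}$. Then
$$\Bigl|\hat\tau_S-\sum_sp_s\tau(\theta_s)\Bigr|\le\sum_s\Bigl|\frac{m_s}m-p_s\Bigr|+\sum_{s,a}p_s\bigl|\bar Y_{s,a}-E(Y\mid S=s,A=a)\bigr|.$$
The first sum has expectation at most $\sqrt{J/m}$. Given that an arm of a stratum contains $k$ units, its sample mean has mean squared error at most $1/(k+1)$. We use the binomial inequality
$$E\{1+\mathrm{Bin}(m,\rho)\}^{-1}\le1/(m\rho). \tag{4}$$
The second sum then has expectation at most $2\sum_sp_s(m\eta p_s)^{-1/2}\le2\sqrt{J/(\eta m)}$. Since $\tau=\sum_sp_s\tau_s$, this proves (3). ∎

### S.2 Proof of Theorem 3.1

For a working mechanism $q$ with leaves $B_c$, put $p_c=F(B_c)$ and $Q_c=F(\cdot\mid B_c)$, ignoring leaves of probability zero. Define
$$\Delta_{k,c}=E_{Q_c\otimes h}T_k-E_{Q_c\otimes q}T_k,\qquad \mathcal D(q)=\sum_cp_c\max_k|\Delta_{k,c}|,$$
where the maximum includes the four frequency statistics.

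**Lemma S.1.** *The stratification $S$ obtained from $q$ satisfies*
$$\mathrm{RC}(S)\le2\min_{k\le K}b_\delta(T_k)+(1+4/\eta)\mathcal D(q)+2\varepsilon/\eta.$$

*Proof.* Let $\tilde\theta_s$ and $\tilde\tau_s$ be the analogues of $\theta_s$ and $\tau_s$ under $F\otimes q$. We bound the three terms in
$$|\tau(\theta_s)-\tau_s|\le|\tau(\theta_s)-\tau(\tilde\theta_s)|+|\tau(\tilde\theta_s)-\tilde\tau_s|+|\tilde\tau_s-\tau_s|.$$

Each stratum is a union of leaves. The frequency statistics therefore give $\sum_sp_s\|\theta_s-\tilde\theta_s\|_1\le4\mathcal D(q)$. By (1), the first term contributes at most $4\mathcal D(q)/\eta$.

For the second term, let $(\tilde\pi,\tilde\mu_0,\tilde\mu_1)$ be the regressions of $q$. With moments taken within stratum $s$,
$$\tau(\tilde\theta_s)-\tilde\tau_s=\frac{\mathrm{Cov}(\tilde\pi,\tilde\mu_1)}{E\tilde\pi}+\frac{\mathrm{Cov}(\tilde\pi,\tilde\mu_0)}{1-E\tilde\pi}. \tag{5}$$
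On the stratum, $\tilde\pi$ lies in an interval of length $\varepsilon+2\delta\le3\varepsilon$. Each covariance is thus at most $3\varepsilon/4$ in absolute value, and the second term is at most $2\varepsilon/\eta$.

For the third term, $q$ agrees on $B_c$ with a $\delta$-flat mechanism. Hence, for each $k\le K$,
$$|\tau(Q_c,q)-\tau(Q_c,h)|\le|\Delta_{k,c}|+2b_\delta(T_k).$$
Averaging over the leaves completes the proof. ∎

The next lemma is the source of the quadratic sample size. Both the mean and the second moment of the update are of order $1/n$. The second-moment bound is a form of the stability of subsample averages (Hoeffding, 1948; Soloff et al., 2024).

**Lemma S.2.** *Fix $Q$, $q$ and an estimator $T$, and let $\Delta=E_{Q\otimes h}T-E_{Q\otimes q}T$. Construct $v$ as in steps 2–4 from a pool drawn from $Q\otimes h$. For an independent $(X,Z)\sim Q\otimes h$,*
$$|v|\le\tfrac12,\qquad E\,v(X,Z)=\frac{\Delta}{6n},\qquad E\,v(X,Z)^2\le\frac1n .$$

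*Proof.* The first claim follows from $|f|\le1$ and $u(1-u)\le1/4$.

Put $g_t=th+(1-t)q$. Given $u$, the mixed pool consists of $2n$ independent draws from $Q\otimes g_t$. Let $\bar T$ be $T$ averaged over its seed and over the order of its arguments. The function $G(t)=E_{Q\otimes g_t}\bar T$ is a polynomial with $G(1)-G(0)=\Delta$. Differentiating the product measure gives
$$G'(t)=n\,E\Bigl\{f(X,Z)-\sum_{z'}q(z'\mid X)f(X,z')\Bigm|u\Bigr\}.$$
Since $dt/du=6u(1-u)$,
$$E\,v(X,Z)=\frac1n\int_0^1u(1-u)G'(t(u))\,du=\frac\Delta{6n}.$$

For the second moment, condition on $u$. Take the Hoeffding decomposition under $Q\otimes g_t$,
$$\bar T(o_1,\dots,o_n)=\sum_{I\subseteq\{1,\dots,n\}}\phi_{|I|}(o_I).$$
Its terms are orthogonal, each $\phi_d$ with $d\ge1$ has mean zero in every argument, and $\sum_{d\ge1}\binom ndE\phi_d^2\le1$.

Let $\bar f$ be the expectation of $f$ over the templates, given the pool. A fixed set of $d-1$ pool members belongs to a template with probability
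$$\rho_d=\binom{n-1}{d-1}\Big/\binom{2n}{d-1}\le2^{1-d}.$$
For an independent $O\sim Q\otimes g_t$, we therefore have
$$\bar f(O)-E\{\bar f(O)\mid\text{pool}\}=\sum_{d=1}^n\rho_d\sum_{I\subseteq\text{pool},\,|I|=d-1}\phi_d(O,o_I).$$
By orthogonality and $d2^{1-d}\le1$, the mean square of this expression is
$$\sum_d\rho_d\binom{n-1}{d-1}E\phi_d^2=\frac1n\sum_dd\rho_d\binom ndE\phi_d^2\le\frac1n.$$

Let $Z_1,Z_2$ be independent draws from $g_t(X)$. Conditioning also on $X$ can only reduce the expected conditional variance, so $E\{\bar f(X,Z_1)-\bar f(X,Z_2)\}^2\le2/n$. The corresponding difference for $f$ is an average of $n$ conditionally independent terms in $[-2,2]$, which adds variance at most $4/n$. Thus
$$E\{f(X,Z_1)-f(X,Z_2)\}^2\le6/n.$$

Let $Z'$ be a draw from $q(X)$. Expanding the mixture $g_t$ shows that the left side is at least $2t(1-t)E\{f(X,Z)-f(X,Z')\}^2$. Also,
$$t(1-t)=u^2(1-u)^2(3-2u)(1+2u)\ge3u^2(1-u)^2.$$
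By Jensen's inequality,
$$E(v^2\mid u)\le u^2(1-u)^2E\{f(X,Z)-f(X,Z')\}^2\le1/n.\qquad∎$$

*Proof of the theorem.* Let $\Phi(q)=-E\log q(Z\mid X)$ under $F\otimes h$. Then $\Phi\ge0$ and $\Phi(q_1)=\log4$.

Condition on the rounds before $r$ and on the numbers $m_c$ of new observations in the leaves. The observations in leaf $c$ are independent draws from $Q_c\otimes h$. If $m_c\ge4n$, the number of batches is $\lfloor m_c/n\rfloor-2\ge(m_c+1)/(3n)$. Each batch difference lies in $[-2,2]$, so the maximal inequality for sub-Gaussian variables gives
$$E\max_k|\hat\Delta_k-\Delta_{k,c}|\le5\sqrt{n\ell/(m_c+1)}.$$
Since $E\max_k|\hat\Delta_k|\ge\max_k|\Delta_{k,c}|$, the selected index $\hat k$ and sign $\sigma$ satisfy
$$E(\sigma\Delta_{\hat k,c})\ge\max_k|\Delta_{k,c}|-5\sqrt{n\ell/(m_c+1)}. \tag{6}$$
For a leaf that is not updated, put $\sigma=0$. Then (6) still holds, because its right side is negative. By (4) and the Cauchy–Schwarz inequality,
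$$E\sum_cp_c\sqrt{n\ell/(m_c+1)}\le\sqrt{Mn\ell/L}\le\varepsilon. \tag{7}$$

The pool is independent of the batches, so Lemma S.2 applies to the selected statistic. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Combining this with (6) and (7), step 4 lowers $\Phi$ in conditional expectation by at least
$$\frac{\varepsilon}{6n}\{\mathcal D(q_r)-5\varepsilon\}-\frac{\varepsilon^2}n.$$

The logarithmic loss is the sum of a loss for $A$ and a loss for $Y$ given $A$. Clipping cannot increase the expectation of the first, since $\pi(x)\in[\eta,1-\eta]$, and it leaves the second unchanged. Rounding multiplies each $q(z\mid x)$ by at least $\{1-1/(4R)\}^2$, so it increases $\Phi$ by at most $1/R$. Summing over rounds gives
$$\frac{\varepsilon}{6n}\sum_{r=1}^R\{E\mathcal D(q_r)-11\varepsilon\}\le\log4+1.$$
Since $R\ge n/\varepsilon^2$, the average of $E\mathcal D(q_r)$ over $r$ is at most $26\varepsilon$. Lemma S.1 gives the oracle inequality, and (2) gives the version with $b_0$.

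The procedure uses $RL$ observations. To evaluate $q_r(x)$, we replay the earlier rounds using the stored templates and seeds, which takes at most $4nR$ estimator calls. The whole construction is therefore polynomial in $n$, $K$ and $1/\delta$.

Finite precision affects only the constant $C$. The stored probabilities have $O(\log R)$ bits. Drawing $u$ from an exponentially fine grid replaces the integral in Lemma S.2 by a Riemann sum of a function with derivative $O(n)$, and the second-moment bound holds for every $u$. The other random choices can be made from fair bits with exponentially small total variation error. ∎

### S.3 Proof of Theorem 3.2

Put $n=\lfloor N^{1/13}\rfloor$, $\varepsilon=1/n$ and $\delta=1/n^2$. The library has one member for each $(i,j,n')\in\{1,\dots,n\}^3$. This member runs machine $i$ with input $j$ on the first $n'$ observations for at most $n$ steps. It clips the output to $[-1,1]$, and returns zero if there is no numerical output.

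Theorem 3.1 uses at most $Cn^{12}\log(2n)$ observations, which is at most $N/2$ once $N$ exceeds an absolute constant. For smaller $N$, use a single stratum. The running time is bounded by a fixed polynomial in $N$ and $p$.

Under the stated condition on $N$, the library contains the given estimator, and its value of $b_0$ is at most $\alpha$. Theorem 3.1 and (2) give $E\,\mathrm{RC}(S)\le2\alpha+C/(\eta n)$. There are at most $n$ strata, so (3) gives the risk bound.

For a tractable sequence, $i$ is fixed while $j$, $n'$ and $t$ are polynomial in $p/\alpha$. Applying these bounds at accuracy $\alpha/4$ shows that the first statement implies the other two. The second implies the first by (3). The third implies the first because $\hat\tau^*$ runs in polynomial time. ∎

### S.4 Proof of Theorem 3.3

Use the model and estimator of Section 3.2, with $\delta=\alpha/100$ and $D=d^2$. Here $d=\lfloor c_1n\rfloor$, and $c_1>0$ will depend only on $\alpha$.

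*The estimator.* Under any $h_b$ it returns zero and is exact. Now let $g$ be $\delta$-flat with center $\theta$, and let $Q$ be arbitrary. By (1), the difference in means has mean absolute error at most $16\delta+C/\sqrt n$. Let $\nu$ be the smaller of the two marginal outcome probabilities under $\theta$.

If $\nu\le2\delta$, then $|\tau(\theta)|\le8\delta$ and $|\tau(Q,g)|\le16\delta$, so the answer zero is also accurate.

If $\nu>2\delta$, both outcomes have probability at least $\delta$ at every $x$. Two units with equal covariates then disagree with probability at least $\delta$. A block of $2d$ observations contains a repeated covariate value with probability at least $1/2$, since the uniform distribution minimizes this probability. The chance of finding no conflicting pair is thus at most $(1-\delta/2)^{\lfloor n/(2d)\rfloor}$.

In both cases the risk is at most
$$32\delta+C/\sqrt n+(1-\delta/2)^{\lfloor n/(2d)\rfloor}.$$
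This is below $\alpha$ when $c_1$ is small and $n$ is large.

*The stratification.* Let $F$ be uniform and let the values $b(x)$ be independent fair signs. Suppose that a procedure uses at most $N$ observations and at most $N$ strata. Let $\bar b_s$ be the mean of $b$ in stratum $s$. Then $\tau_s=0$, and direct calculation gives
$$\tau(\theta_s)=\frac{2(1-\bar b_s^2)}{4-\bar b_s^2}\ge\frac{1-|\bar b_s|}2.$$
Given the sample and the procedure's randomness, the signs at unobserved points remain independent and fair. If stratum $s$ contains $D_s$ points, then
$$E\sum_sp_s|\bar b_s|\le\frac ND+\frac1D\,E\sum_s\sqrt{D_s}\le\frac ND+\sqrt{\frac ND}.$$
For $N\le D/9$ this is below $1/2$. Hence $E\,\mathrm{RC}(S)\ge1/4$ on average over $b$, and so for some $b$. ∎

*The two conditions on the model.* If the model contains only the $h_b$, the estimator $T\equiv0$ is exact for every $D$. The lower bound above still holds, with $D$ arbitrarily large.

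Next keep the constant mechanisms, fix $F$ to be uniform, and require $b=-1$ on the first half of $\mathcal X$. Return zero if the mean outcomes of the two halves differ by more than $n^{-1/3}$, and otherwise return the difference in means. This estimator is consistent uniformly in $D$, because under $h_b$ the population difference in means is at most $4/3$ times the gap between the halves. The last display now gains a term $1/2$. The expected residual confounding is therefore at least $1/4-o(1)$ as $D\to\infty$ with $N$ fixed.

### S.5 Proof of Theorem 3.4

*The model.* A literal is a condition $x_j=1$ or $x_j=-1$. An ordered list of literals divides covariate space into leaves according to the first literal satisfied, with a last leaf where none is satisfied. The model contains the constant mechanisms and every mechanism with $\mu_0=0$ and $\mu_1\le9/10$ for which some list has these properties:

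- On each leaf other than the last, either $\pi\equiv3/4$ or $\mu_1\equiv9/10$.
- On the last leaf, $\mu_1$ is constant.

*The joint tree.* Every stratification has zero residual confounding under a constant mechanism, so consider a mechanism of the second kind. For a set $B$, define the nonnegative deficits
$$d_A(B)=E\{I(X\in B)(\tfrac34-A)\},\qquad d_Y(B)=E\{I(X\in B)A(\tfrac9{10}-Y)\}.$$
We have $|\mathrm{Cov}(V,V')|\le EV$ whenever $V\ge0$ and $V'\in[0,1]$. By the identity (5), applied to the true mechanism, a stratum $B$ contributes at most $16\min\{d_A(B),d_Y(B)\}$ to the residual confounding.

Let $\zeta=\alpha/(256p)$. There are $3^{2p}$ nonempty conjunctions of literals. By Hoeffding's inequality, polynomially many observations estimate all their deficits within $\zeta$, except with probability $\alpha/4$.

Following the peeling method of Rivest (1987), look for an unused literal whose intersection with the remaining set has one of its empirical deficits at most $\zeta$. Split off that intersection as a stratum, and repeat until no literal qualifies.

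Suppose that the estimates are accurate. The first unused literal of the true list always qualifies, because its intersection with the remaining set lies in its true leaf. The final remaining set therefore lies in the last leaf and is unconfounded. At most $4p$ strata are split off, each contributing at most $32\zeta$. Since $\mathrm{RC}\le2$ always, $E\,\mathrm{RC}(S)\le\alpha/2+\alpha/2$.

*Two distributions.* Write $x=(x^1,x^2)$, with two blocks of $p$ coordinates. Let $U$ and $W$ be independent random subsets of the first and second block, each of size $k=\lceil\log_2p\rceil$. Let $I_U$ and $I_W$ indicate that all coordinates in the respective set equal one. Put
$$\mu_0=0,\qquad\mu_1=\tfrac12+\tfrac25\chi_U(1-2I_W).$$
For $e\in\{0,1\}$, define the odds $o^e=(1-\pi^e)/\pi^e$ by
$$o^e=\tfrac13(1-I_U)+I_U\bigl(\tfrac53-\tfrac43e\chi_W\bigr).$$
Under $P^e$, let $X$ have density $\gamma(1+o^e)$ with respect to the uniform distribution. The normalizing constant $\gamma=P^e(A=1)\ge1/4$ does not depend on $e$, and $X$ is uniform among the treated.

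Both mechanisms belong to the model, using the literals $x_j=-1$ for $j\in U$ followed by those for $j\in W$. Writing $E_x$ for the uniform average, their effects satisfy
$$\tau^1-\tau^0=-\tfrac43\gamma E_x(I_U\chi_W\mu_1)=\tfrac{16}{15}\gamma4^{-k}\ge\frac1{15p^2}. \tag{8}$$

*Simulating the training samples.* Suppose that we know $W$ and are given parity pairs $(x^1,\xi)$ for $U$. Draw $x^2$ uniformly and set $Y=\{1+\xi(1-2I_W)\}/2$. This produces the treated sample, whose law is the same under $P^0$ and $P^1$. If $\xi$ is noise, it produces a sample whose law depends on neither $U$ nor $W$.

Suppose instead that we know $U$ and are given parity pairs $(x^2,\xi)$ for $W$. Draw $x^1$ and $A$ uniformly, and accept $(x,A)$ with probability
$$\tfrac3{10}\Bigl[A+(1-A)\bigl\{\tfrac13(1-I_U)+\tfrac53I_U(1-\xi)\bigr\}\Bigr].$$
Accepted pairs have the law of $(X,A)$ under $P^1$. If $\xi$ is noise, they have its law under $P^0$. They also provide the control sample, whose outcomes are all zero.

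*Mean fitted functions.* Let $\varphi$ be a bounded fitted function trained through either simulation. Let $\bar\varphi$ and $\bar\varphi_{\mathrm{noise}}$ be its means over training, given $U$ and $W$, in the parity case and the noise case. We claim that $E_{U,W,x}(\bar\varphi-\bar\varphi_{\mathrm{noise}})^2$ is negligible.

We use the repeated-run argument of Dodis and Yu (2013). Draw the set that the simulation needs to know. Train $\varphi_1,\varphi_2$ on separate batches of the given pairs, and train $\varphi_3,\varphi_4$ on separate batches of self-generated noise. At a uniform $x$, compute
$$\{\varphi_1(x)-\varphi_3(x)\}\{\varphi_2(x)-\varphi_4(x)\}.$$
This bounded statistic has mean $E_{U,W,x}(\bar\varphi-\bar\varphi_{\mathrm{noise}})^2$ in the parity case and mean zero in the noise case. Accepting with a probability affine in the statistic gives a polynomial-time test, so the assumption proves the claim.

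*The bias.* Let $w_1^e$, $w_0^e$, $m_0^e$ and $m_1$ be the means of $1/\hat\pi$, $1/(1-\hat\pi)$, $\hat\mu_0$ and $\hat\mu_1$ under $P^e$. The training samples are independent, so the estimator has expectation
$$\Psi^e=\gamma E_x\bigl\{(1+o^e)(m_1-m_0^e)+w_1^e(\mu_1-m_1)+o^ew_0^em_0^e\bigr\}.$$
All factors are bounded. By the claim, we may replace $m_1$ by a function $m^*$ that depends on neither $U$ nor $W$, and replace $w_1^1,w_0^1,m_0^1$ by $w_1^0,w_0^0,m_0^0$. The resulting error is negligible in $L_1$ over $(U,W)$. Up to this error,
$$\Psi^1-\Psi^0=-\tfrac43\gamma E_x\bigl\{\chi_W\,I_U(m^*-m_0^0+w_0^0m_0^0)\bigr\}.$$
The function multiplying $\chi_W$ is bounded and does not depend on $W$. By Parseval's identity, the right side has mean square over $W$ at most $C/\binom pk$, which is negligible.

Hence $|\Psi^1-\Psi^0|$ is negligible for some choice of $(U,W)$. By (8), the absolute bias under $P^0$ or $P^1$ is at least $1/(40p^2)$ for all large $p$. ∎
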